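# The optimal delay for detecting a change of dependence in high-dimensional Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model on $p$ nodes is observed $N$ times before a change and $w$ times after it, and neither model is known. We determine how large $N$ and $w$ must be to detect the change at false alarm probability $\pi_0$. The main result concerns network-wide changes between well-conditioned models with unit variances, in the limit $p\to\infty$ followed by $\pi_0\to0$. Every such change has a sharp detection threshold at
$$\max_{(x,y)}\Big[N\log\frac1{1-x^2}+w\log\frac1{1-y^2}\Big]=\log\log\frac1{\pi_0},$$
where $(x,y)$ runs over the pre- and post-change correlations of the node pairs that carry the change. One polynomial-time test attains this threshold for all such changes. The converse rests on a limit theorem of independent interest: a fixed number of samples from any well-conditioned correlation model, with shuffled node labels, converges to an explicit Gaussian variance experiment. We also obtain the finite-sample minimax delay, up to constants, for changes of any sparsity and at any false alarm level.

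## 1 Introduction

A Gaussian graphical model (GGM) encodes the conditional dependence among $p$ variables in the support of a precision matrix. When such a network is monitored online, an alarm has to be raised long before the new graph can be estimated. Three quantities are then in tension: the delay $w$, the burn-in $N$ (the number of pre-change observations), and the false alarm probability $\pi_0$. Throughout, $L=\log(1/\pi_0)$.

Keshavarz, Michailidis and Atchadé [KMA18] showed that a large dimension can help. Their statistic sums a convex function of nodewise conditional log-likelihoods, and it is asymptotically Gaussian as $p\to\infty$ even for fixed $w$. For an unknown pre-change model of degree $d$, their guarantees need a burn-in of order $pd\log^2p\,(w\vee\log p)$. They ask for the best choice of the convex function and for minimax lower bounds.

Later work covers parts of this question.

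- The test of [KM20] for local changes is analyzed for $w\gg\log^3p$.
- Frobenius norm tests [LC12, CM13] need of order $p/\|\Sigma_1-\Sigma_0\|_F^2$ samples, which is optimal at a fixed level. The delay bound for their online version [LL23] grows at least like $\sqrt L$.
- Nearly optimal delays for changes measured in operator norm appear in [Moe25], and lower bounds for structural changes in [GNS17].
- Small-window procedures have been designed for maximal correlations [BFH18] and for marginal distributions [RX26].

To our knowledge, the optimal delay for a network-wide change of dependence was not known, even in order of magnitude. We prove three results.

(a) **The limit experiment** (Theorem 3.1). For a fixed number of samples and $p\to\infty$, we identify all the information available to a procedure that treats the nodes symmetrically. No sparsity is assumed.

(b) **The exact trade-off between delay and burn-in** (Theorem 3.2). The threshold in the abstract holds for each individual change. When the change involves correlations of constant size, the delay is $O(\log L)$ with an explicit constant. If some of these correlations were present before the change, a burn-in of order $\log L$ reduces the delay to two observations. This burn-in does not grow with $p$.

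(c) **The finite-sample minimax delay** (Theorem 4.1). Over the matrix class of [KMA18], we give matching bounds in terms of $p$, $L$, the number of changed entries and the Kullback–Leibler (KL) divergence.

The closest precedent for (a) is the broken sample problem. There, Bai and Hsing [BH05] proved contiguity for a hidden matching of i.i.d. pairs, and Jiao, Wu and Xu [JWX25] obtained sharp thresholds and asymptotically optimal quadratic tests. Han and Niles-Weed [HNW24] proved contiguity for shuffled independent coordinates. These arguments use second moments, which can be infinite for the general dependence considered here.

For mean shifts in independent streams, delays of order $\log L$ occur at one critical sparsity in the work of Chan [Cha17]. The rate in (c) has the same form as the sparse mean rates of [LGS21]. A network-wide change of bounded degree affects about $p$ out of $p^2$ pairs, which is exactly that critical sparsity.

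**Outline of the strategy.** The detector scores pairs of nodes on one part of the data and estimates a direction of change on a second part. It tests this direction on a third part, as in the cross-statistics of [KR24]. Clipping the eigenvalues of the direction makes the test valid at arbitrarily small levels. For the converse, we bound the relative entropy of the shuffled sample by comparing Gaussian noise with erasures. We then show that the likelihood ratio is close to a symmetric polynomial of bounded degree.

Section 2 formulates the problem and presents the detector. Sections 3 and 4 contain the asymptotic and finite-sample results, and Section 5 lists open questions. Proofs are in Section 6 and auxiliary facts in Appendix A.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. For a multi-index $\alpha$, put $|\alpha|=\sum_t\alpha_t$, $z^\alpha=\prod_tz_t^{\alpha_t}$ and $h_\alpha(z)=\prod_th_{\alpha_t}(z_t)$, where the $h_j$ are the orthonormal Hermite polynomials. Let
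$$f(x)=x-1-\log x,\qquad D(x)=-\log(1-x^2).$$
We fix $\kappa\ge2$ and assume $\pi_0\le1/16$. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line.

## 2 Problem formulation and detection algorithm

### 2.1 Background and setup

Let $\mathcal S_\kappa$ be the set of $p\times p$ covariance matrices with spectrum in $[1/\kappa,\kappa]$. Let $\mathcal R_\kappa\subset\mathcal S_\kappa$ consist of those with unit diagonal. A matrix in $\mathcal R_\kappa$ has squared Frobenius norm at most $\kappa p$, and its off-diagonal entries have modulus at most $\bar\rho=1-1/\kappa$.

We observe $n=N+w$ independent vectors
$$X_1,\dots,X_N\sim\mathcal N(0,\Sigma_0),\qquad X_{N+1},\dots,X_n\sim\mathcal N(0,\Sigma_1),$$
with unknown $\Sigma_0,\Sigma_1\in\mathcal S_\kappa$. Put $\Omega_i=\Sigma_i^{-1}$ and $\Delta=\Sigma_1-\Sigma_0$. A test $\Xi$ has *level* $\pi_0$ if $\mathbb P(\Xi=1)\le\pi_0$ whenever $\Sigma_0=\Sigma_1\in\mathcal S_\kappa$. Its miss probability under a given change is $P_{\rm MD}(\Xi)$. As in [KMA18], we study one candidate change point at a time. Remark 4.2 passes to stopping rules with an unknown change point.

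### 2.2 Detection algorithm

A *contrast of size $m$* is the average of $X_tX_t^\top$ over $m$ times $t>N$, minus its average over $m$ times $t\le N$. It is unbiased for $\Delta$.

> **Algorithm 1.** Form two contrasts $S',S''$ of size $m$ from disjoint observations. From the remaining observations compute symmetric weight matrices $M_1,M_2,\dots$. For each $i$:
>
> 1. Set $A=M_i\circ S'$ and $\ell=L+i$.
> 2. Obtain $\tilde A$ by clipping the eigenvalues of $A$ at $\pm\|A\|_F\sqrt{m/\ell}$.
> 3. Raise an alarm if $\langle\tilde A,S''\rangle>5\kappa\|A\|_F\sqrt{\ell/m}$.

**Proposition 2.1.** For any choice of weights, Algorithm 1 has level $\pi_0$. Moreover, fix $i$ and write $M=M_i$ and $a=\sum_{s,u}M_{su}\Delta_{su}^2$. On the event $a>0$,
$$\mathbb P(\text{no alarm}\mid M)\le\pi_0+\frac{C(L+i)}{ma^2}\Big(\|M\circ\Delta\|_F^2+\frac{\|M\|_F^2}m\Big).\tag{2.1}$$

We use two families of weights.

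*The Hermite test $\Xi^H$* is defined for $N,w\ge2$ and takes $m=1$. Let $Z'_s\in\mathbb R^{n-4}$ collect the remaining observations at node $s$. For $j=(j_0,j_1)$, let $\mathcal A_j$ be the set of multi-indices with total degree $j_0$ on the $N-2$ pre-change coordinates and $j_1$ on the $w-2$ post-change coordinates. The weights, listed in any order, are
$$M^j_{su}=\sum_{\alpha\in\mathcal A_j}h_\alpha(Z'_s)h_\alpha(Z'_u),\qquad j_0,j_1\text{ even},\quad j_0+j_1\le8\kappa n.\tag{2.2}$$

*The screening test $\Xi^S$* is defined for $N,w\ge3$ and takes $m=\lfloor(N\wedge w)/3\rfloor$. It uses a third contrast $S$ of size $m$. Let $M_1$ be the all-ones matrix, and set
$$(M_i)_{su}=\mathbf 1\{|S_{su}|>2\lambda_i\},\qquad\lambda_i=5\kappa\sqrt{i/m},\quad2\le i\le m.$$

Both tests need only $\kappa$ and $\pi_0$ as inputs. They run in time polynomial in $p$ and $n$, since (2.2) is a coefficient in a product of $n-4$ polynomials in two variables.

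## 3 Asymptotic analysis

### 3.1 The limit experiment

In this subsection the $X_t\sim\mathcal N(0,\Sigma^{(t)})$, $t\le n$, are independent, with arbitrary $\Sigma^{(t)}\in\mathcal R_\kappa$. The history $Z_s=(X_{1,s},\dots,X_{n,s})$ of node $s$ has law $\phi=\mathcal N(0,I_n)$. Let $\bar P$ be the law of $(Z_{\pi(1)},\dots,Z_{\pi(p)})$ for an independent uniform permutation $\pi$, and let $Q=\phi^{\otimes p}$. For $\alpha\ne0$ define
$$\xi_\alpha=\frac1{\sqrt p}\sum_sh_\alpha(Z_s),\qquad v_{\alpha,p}=\frac1p\sum_{s,u}\prod_t\big(\Sigma^{(t)}_{su}\big)^{\alpha_t}.$$
By Fact A.2, $v_{\alpha,p}\in[1/\kappa,\kappa]$. Hence all the $v_{\alpha,p}$ converge along a subsequence.

**Theorem 3.1.**

(a) For all $p$ and $n$, $\ \mathrm{KL}(\bar P\|Q)\le2(2\kappa)^{n+2}$.

(b) Fix $n$, let $p\to\infty$, and suppose $v_{\alpha,p}\to v_\alpha$ for every $\alpha\ne0$. Then $\sum_\alpha(v_\alpha-1)^2<\infty$, and under $\bar P$ the $\xi_\alpha$ converge jointly to independent $\mathcal N(0,v_\alpha)$ variables. They are asymptotically sufficient: with
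$$\Lambda_J(\xi)=\prod_{1\le|\alpha|\le J}v_\alpha^{-1/2}\exp\Big(\frac{(1-v_\alpha^{-1})\xi_\alpha^2}2\Big),$$
we have
$$\lim_{J\to\infty}\limsup_{p\to\infty}\mathbb E_Q\Big[1\wedge\Big|\frac{d\bar P}{dQ}-\Lambda_J(\xi)\Big|\Big]=0.\tag{3.1}$$

The limit depends on the models only through their pairwise correlations. It does not depend on how the correlated pairs are arranged into paths, cycles or cliques.

**Corollary 3.1.** Let $\bar P^0,\bar P^1$ be two sequences as in (b), and put $G^i=\bigotimes_\alpha\mathcal N(0,v^i_\alpha)$. The power of the best level-$\pi_0$ test of $\bar P^0$ against $\bar P^1$ converges to that of the best level-$\pi_0$ test of $G^0$ against $G^1$.

**Remark 3.1.** The optimal statistic is quadratic in $\xi$, so it is a sum over pairs of nodes. For known $\Sigma_0=I_p$, the statistic of [KMA18] is linear in $\xi$. Under every $\Sigma_1\in\mathcal R_\kappa$ it still has mean zero, and its variance is at most $\kappa$. Its power at critical value $\zeta$ is therefore at most $\kappa/\zeta^2$, for every $w$ and every choice of the convex function.

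### 3.2 The optimal delay

Write $x_{su}=(\Sigma_0)_{su}$ and $y_{su}=(\Sigma_1)_{su}$.

**Assumption 3.1.** We have $\Sigma_0,\Sigma_1\in\mathcal R_\kappa$, and as $p\to\infty$ the measures
$$\nu_p=\frac1p\sum_{s\ne u}(y_{su}-x_{su})^2\,\delta_{(x_{su},y_{su})}$$
on $[-\bar\rho,\bar\rho]^2$ converge weakly to a nonzero measure $\nu$.

The mass of $\nu_p$ is $\|\Delta\|_F^2/p$. So the assumption holds along a subsequence for every change within $\mathcal R_\kappa$ with $\|\Delta\|_F^2$ of order $p$. Define
$$\mathcal E(N,w)=\max_{(x,y)\in\operatorname{supp}\nu}\big[ND(x)+wD(y)\big].$$

Our benchmark is a statistician who is told the pair $(\Sigma_0,\Sigma_1)$ up to a common relabeling of the nodes. Let $\beta_p$ be the supremum, over all level-$\pi_0$ tests, of the smallest power over these relabelings.

**Theorem 3.2.** Under Assumption 3.1, for all $N,w\ge2$:

(a) $\displaystyle\limsup_{p\to\infty}\beta_p\le\frac{Cn^4e^{\mathcal E(N,w)}}L$.

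(b) For every $\varepsilon>0$ there is $C'=C'(\varepsilon,\nu,\kappa)$ such that
$$\limsup_{p\to\infty}P_{\rm MD}(\Xi^H)\le\pi_0+C'Le^{-\mathcal E(N,w)+\varepsilon n}.$$

In particular, let $\pi_0\to0$ with $N+w=O(\log L)$. If $\limsup\mathcal E(N,w)/\log L<1$, the limiting power of the benchmark tends to zero. If $\liminf\mathcal E(N,w)/\log L>1$, the limiting power of $\Xi^H$ tends to one.

We illustrate the theorem with three changes.

(a) *New edges.* Let $\Sigma_0=I_p$, and let $\Sigma_1$ be a stationary Gaussian Markov chain with correlation $\rho\neq0$ that visits the nodes in an unknown order. Then $\mathcal E=wD(\rho)$, and the optimal delay is
$$(1+o(1))\,\frac{\log\log(1/\pi_0)}{-\log(1-\rho^2)}.$$

(b) *Rewiring.* Let a perfect matching with correlation $\rho$ be replaced by an edge-disjoint one with the same correlation. Then $\mathcal E=(N\vee w)D(\rho)$. As $N$ crosses $\log L/D(\rho)$, the optimal delay drops from about $\log L/D(\rho)$ to at most $2$.

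(c) *Reweighting.* Let the correlation on a perfect matching move from $\rho_0$ to $\rho_1\ne\rho_0$. Then $\mathcal E=ND(\rho_0)+wD(\rho_1)$. To first order, a change from $0.5$ to $0.51$ is detected as quickly as a change from $0.5$ to $-0.51$. The KL divergence of the change does not determine the delay.

**Remark 3.2.** The proof of (a) uses the pooled matrix $(N\Sigma_0+w\Sigma_1)/n$ as the null. If $|x|\le|y|$ on $\operatorname{supp}\nu$, it works equally with $\Sigma_0$ as the null. Thus knowing $\Sigma_0$ does not help in example (a).

**Remark 3.3.** Theorem 3.1(a) and data processing give $\beta_p\le(2(2\kappa)^{n+2}+\log2)/L$. So power $1/2$ requires $N+w\ge c\log L-C$ in every dimension and for every change within $\mathcal R_\kappa$.

## 4 Non-asymptotic analysis

We now allow the variances to change, and allow any relation between $p$ and $\pi_0$. The matrix class is that of [KMA18, Definition 3.1].

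**Definition 4.1.** For $1\le k\le p^2$ and $\mathcal I>0$, let $\mathcal P(k,\mathcal I)$ be the set of pairs $(\Omega_0,\Omega_1)$ such that:

- both matrices have absolute row sums at most $\kappa$ and eigenvalues at least $1/\kappa$;
- they differ in at most $k$ entries;
- $\mathrm{KL}(\mathcal N(0,\Sigma_1)\|\mathcal N(0,\Sigma_0))\ge\mathcal I$.

Set
$$k_*=k\wedge\frac{p^2}{\mathcal I},\qquad W=\frac1{\mathcal I}\Big[L+k_*\log\Big(1+\frac{p\sqrt L}{k_*}\Big)\Big].$$

**Theorem 4.1.**

(a) For every pair in $\mathcal P(k,\mathcal I)$ and all $N,w\ge3$,
$$P_{\rm MD}(\Xi^S)\le\pi_0+\frac{CW}{N\wedge w}.$$

(b) Let $p\ge8$, $k\ge4$, $\mathcal I\le c(k\wedge p)$ and $w\le cW$. For every $N$, every level-$\pi_0$ test has $P_{\rm MD}\ge1/2$ at some pair in $\mathcal P(k,\mathcal I)$. This remains true if $\Omega_0=I_p$ is known and the post-change graph has degree at most $\lceil k/p\rceil$.

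The class is empty unless $\mathcal I\le C(k\wedge p)$, so (b) covers the whole range of $\mathcal I$ up to a constant.

**Remark 4.1.** The minimax delay is thus of order $W$. A burn-in of the same order suffices, and $k$ need not be known. For a single edge, $W\asymp(L+\log p)/\mathcal I$. For a network-wide change with $\mathcal I\asymp p$, we have $W\asymp\log L+L/p$. Hence the doubly logarithmic order persists for all $L\lesssim p\log p$.

**Remark 4.2.** Consider stopping times $T$ with $\mathbb P(T\le t)\le\pi_0t$ for all $t$ when there is no change. Their average run length is at least $1/(2\pi_0)$. The event $\{T\le n\}$ is a test of level $n\pi_0$. So our lower bounds apply with $L/2$ in place of $L$, provided $n\le\pi_0^{-1/2}$ and $\pi_0\le1/256$.

To attain Theorem 3.2, run $\Xi^H$ at each time on the latest $N+w$ observations, for all $N,w\ge2$, at level $\pi_0/(Nw)^2$. This leaves $\log L$ unchanged to first order.

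To attain Theorem 4.1, cut the stream into blocks of length $w$, for each $w\in\{3,6,12,\dots\}$, and compare block $b$ with block $b-2$ using $\Xi^S$. At most $t$ tests are run by time $t$. If the change occurs at an unknown time $\tau\ge CW$, then $T\le\tau+CW$ with probability at least $0.9$.

## 5 Future directions

(a) The exact constant in Theorem 3.2 is proved for $p\to\infty$ followed by $\pi_0\to0$. For joint limits we have obtained only the order. We expect the constant to remain valid when $\log L=o(\log p)$.

(b) Section 3 assumes unit variances. It would be useful to find the limit experiment when the variances are unknown and unequal.

(c) The pooled null of Remark 3.2 need not have a sparse inverse. We do not know whether a strict degree bound on the null can improve the constant when some correlations grow and others shrink.

## 6 Proofs

### Proof of Proposition 2.1

Let $S$ be a contrast of size $m$ and $B$ a fixed symmetric matrix. Diagonalizing the quadratic forms and applying Fact A.1 gives
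$$\operatorname{var}\langle B,S\rangle\le\frac{4\kappa^2\|B\|_F^2}m,\qquad
\mathbb P\Big(\pm\langle B,S-\Delta\rangle>3\kappa\|B\|_F\sqrt{\frac\ell m}+\frac{2\kappa\|B\|\ell}m\Big)\le e^{-\ell}.\tag{6.1}$$
Put $b=\|A\|_F\sqrt{\ell/m}$. Conditionally on $A$, (6.1) shows that each of $\pm\langle\tilde A,S''-\Delta\rangle$ exceeds $5\kappa b$ with probability at most $e^{-\ell}$. Since $\sum_{i\ge1}e^{-L-i}\le\pi_0$, the algorithm has level $\pi_0$.

For any clipping level $\theta>0$ we have $(|z|-\theta)_+\le z^2/(4\theta)$. The nuclear norm of $A-\tilde A$ is therefore at most $b/4$. As $\|\Delta\|\le\kappa$, this gives $\langle\tilde A,\Delta\rangle\ge\langle A,\Delta\rangle-\kappa b/4$. So if $\langle A,\Delta\rangle>11\kappa b$, an alarm is raised with conditional probability at least $1-\pi_0$.

Given $M$, the variable $\langle A,\Delta\rangle=\langle M\circ\Delta,S'\rangle$ has mean $a$ and variance at most $4\kappa^2\|M\circ\Delta\|_F^2/m$. Also
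$$\mathbb E\big[\|A\|_F^2\mid M\big]\le\|M\circ\Delta\|_F^2+4\kappa^2\|M\|_F^2/m.$$
Chebyshev's inequality for $\{\langle A,\Delta\rangle\le a/2\}$ and Markov's inequality for $\{11\kappa b\ge a/2\}$ now give (2.1). ∎

### Proof of Theorem 3.1(a)

Put $\sigma^2=1/(2\kappa)$ and $\tau^2=1-\sigma^2$. We remove two layers of noise by writing
$$Z_s=\tau U_s+\sigma\epsilon_s,\qquad U_s=Y_s+\sigma\epsilon'_s.\tag{6.2}$$
Here the $\epsilon_s,\epsilon'_s\sim\phi$ are independent of each other and of $Y$. The field $Y$ is centered Gaussian and independent across times. At time $t$, the field $U$ has covariance $(\Sigma^{(t)}-\sigma^2I_p)/\tau^2\in\mathcal R_{2\kappa}$, and $Y$ has covariance
$$\Gamma^{(t)}=(\Sigma^{(t)}-\sigma^2I_p)/\tau^2-\sigma^2I_p\succeq0.$$
The matrix $\Gamma^{(t)}$ has diagonal $\tau^2$ and norm at most $2\kappa$.

**Claim 1.** For a fixed nonempty set $V$ of nodes, let $\mu_V=|V|^{-1}\sum_{s\in V}\mathcal N(Y_s,\sigma^2I_n)$. Then $\mathbb E\,\mathrm{KL}(\mu_V\|\phi)\le B/|V|$, where $B=2(2\kappa)^{n+1}$.

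*Proof.* By Fact A.3, $\int h_\alpha\,d\mu_V=|V|^{-1}\sum_{s\in V}\tau^{|\alpha|}h_\alpha(Y_s/\tau)$. Parseval's identity, Fact A.3 and Fact A.2 give
$$\mathbb E\chi^2(\mu_V\|\phi)=\frac1{|V|^2}\sum_{\alpha\ne0}\sum_{s,u\in V}\prod_t\big(\Gamma^{(t)}_{su}\big)^{\alpha_t}\le\frac{2\kappa}{|V|}\sum_{\alpha\ne0}\tau^{2|\alpha|-2}\le\frac{4\kappa\sigma^{-2n}}{|V|}.$$
Finally, $\mathrm{KL}\le\chi^2$. ∎

Let $F(m)$ be the divergence of the law of $(U_{\pi(1)},\dots,U_{\pi(m)})$ from $\phi^{\otimes m}$. By the chain rule, $F(i+1)-F(i)$ is the mean divergence from $\phi$ of the conditional law of $U_{\pi(i+1)}$ given its predecessors. By convexity, this can only increase if we also condition on $Y$ and $\pi(1),\dots,\pi(i)$. The conditional law is then $\mu_V$, where the set $V$ of the $p-i$ unused nodes is independent of $Y$. Claim 1 yields
$$F(m)\le\sum_{i=0}^{m-1}\frac B{p-i}\le\frac{Bp}{p-m+1}.$$

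It remains to use the outer layer of noise. By Lemma A.1 and exchangeability, $\mathrm{KL}(\bar P\|Q)\le\mathbb EF(p-K)$ with $K\sim\mathrm{Bin}(p,\sigma^2)$. Since $\mathbb E(1+K)^{-1}\le1/((p+1)\sigma^2)$, this is at most $B/\sigma^2=2(2\kappa)^{n+2}$. ∎

### Proof of Theorem 3.1(b)

For $|\alpha|\ge2$,
$$|v_{\alpha,p}-1|\le\bar\rho^{|\alpha|-2}\,p^{-1}\sum_t\|\Sigma^{(t)}\|_F^2\le n\kappa\bar\rho^{|\alpha|-2}.$$
Hence $\sum_\alpha(v_\alpha-1)^2<\infty$.

*Step 1: asymptotic normality.* By Fact A.3, the $\xi_\alpha$ are centered and uncorrelated, with variances $v_{\alpha,p}$. A nonzero finite linear combination has the form $F=p^{-1/2}\sum_sg(Z_s)$ for a fixed polynomial $g$, and its variance is bounded below. Regard $F$ as a function of a standard Gaussian vector. Then
$$|\nabla F|^2\le\frac\kappa p\sum_s|\nabla g(Z_s)|^2,\qquad\|\nabla^2F\|^4\le\frac{\kappa^4}{p^2}\sum_s\|\nabla^2g(Z_s)\|^4.$$
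So $\mathbb E|\nabla F|^4=O(1)$ and $\mathbb E\|\nabla^2F\|^4=O(1/p)$. Fact A.4 and the Cramér–Wold device give the joint convergence.

*Step 2: polynomial approximation.* Let $R=d\bar P/dQ$. Let $R'$ be the corresponding density for the shuffled field $U$ in (6.2). Then $R=\mathcal TR'$, where $\mathcal T$ is the Ornstein–Uhlenbeck operator that multiplies Hermite polynomials of degree $l$ by $\tau^l$. It is a contraction on $L^1(Q)$.

Part (a), applied with $2\kappa$, bounds $\mathbb E_QR'\log R'$ uniformly in $p$. Given $\varepsilon>0$, we can therefore choose $b$, independent of $p$, with $\mathbb E_Q(R'-b)_+\le\varepsilon$. Choose $J_0$ with $b\tau^{J_0}\le\varepsilon$. Let $g_p$ be the orthogonal projection of $\mathcal T(R'\wedge b)$ onto polynomials of degree at most $J_0$. Then $g_p$ is symmetric in $Z_1,\dots,Z_p$, and
$$\|g_p\|_{L^2(Q)}\le b,\qquad\mathbb E_Q|R-g_p|\le2\varepsilon.$$

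*Step 3: identification.* Fix $J\ge J_0$ and any subsequence. By Lemma A.2, there is a further subsequence and a fixed polynomial $g$ in $(\xi_\alpha)_{|\alpha|\le J_0}$ such that
$$\mathbb E_Q|R-g(\xi)|\le2\varepsilon+o(1).$$
For any continuous function $\psi$ of $(\xi_\alpha)_{|\alpha|\le J}$ with $|\psi|\le1$, it follows that
$$|\mathbb E_{\bar P}\psi(\xi)-\mathbb E_Q\psi(\xi)g(\xi)|\le2\varepsilon+o(1).$$
Apply Step 1 under both $\bar P$ and $Q$, noting that $g(\xi)$ is bounded in $L^2(Q)$. For a standard Gaussian sequence $\zeta$ we obtain $|\mathbb E\psi(\zeta)(\Lambda_J(\zeta)-g(\zeta))|\le2\varepsilon$. Hence $\mathbb E|\Lambda_J(\zeta)-g(\zeta)|\le2\varepsilon$.

The function $1\wedge|\Lambda_J-g|$ is bounded and continuous, so its mean under $Q$ is at most $2\varepsilon+o(1)$. The limit superior in (3.1) is thus at most $4\varepsilon$ for every $J\ge J_0$. ∎

### Proof of Corollary 3.1

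By Kakutani's theorem, $G^i$ has a density $\Lambda^i$ with respect to the law of $\zeta$, and $\Lambda^i_J(\zeta)\to\Lambda^i(\zeta)$ in $L^1$. By (3.1), the densities $(R^0,R^1)$ converge in law under $Q$ to $(\Lambda^0,\Lambda^1)$. All these variables are nonnegative with mean one, so the $R^i$ are uniformly integrable.

By the Neyman–Pearson lemma, the optimal power equals
$$\min_{0\le\lambda\le1/\pi_0}\big[\lambda\pi_0+\mathbb E_Q(R^1-\lambda R^0)_+\big].$$
The bracket is $1$-Lipschitz in $\lambda$ and converges pointwise. Its minimum therefore converges. ∎

### Proof of Theorem 3.2(a)

Let $\bar P^1$ be the shuffled law under the change. Let $\bar P^0$ be the shuffled law of $n$ samples with common covariance $(N\Sigma_0+w\Sigma_1)/n\in\mathcal R_\kappa$. Then $\beta_p$ is at most the optimal power for testing $\bar P^0$ against $\bar P^1$.

Pass to a subsequence that attains $\limsup\beta_p$ and along which all $v^0_{\alpha,p}$ and $v^1_{\alpha,p}$ converge. Corollary 3.1 and data processing give
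$$L\limsup_p\beta_p\le\log2+\frac12\sum_\alpha f(v^1_\alpha/v^0_\alpha)\le\log2+C\sum_\alpha(v^1_\alpha-v^0_\alpha)^2.\tag{6.3}$$
The terms with $|\alpha|=1$ contribute at most $Cn$.

For $(x,y)\in[-\bar\rho,\bar\rho]^2$ put $z=(Nx+wy)/n$. Let $\gamma(\theta)\in\mathbb R^n$, $0\le\theta\le1$, be the segment from $(z,\dots,z)$ to the vector with $N$ entries $x$ followed by $w$ entries $y$. Each coordinate has modulus at most $|x|\vee|y|$ and speed at most $|y-x|$. For $|\alpha|\ge2$, differentiation gives
$$|\gamma(1)^\alpha-\gamma(0)^\alpha|\le|y-x|\,(|x|\vee|y|)\,H_\alpha(x,y),$$
where
$$H_\alpha(x,y)=|\alpha|\int_0^1\max_{\alpha'\le\alpha,\ |\alpha'|=|\alpha|-2}|\gamma(\theta)^{\alpha'}|\,d\theta$$
is continuous.

The difference $v^1_{\alpha,p}-v^0_{\alpha,p}$ is $1/p$ times the sum of $\gamma(1)^\alpha-\gamma(0)^\alpha$ over the points $(x_{su},y_{su})$, $s\ne u$. Since $p^{-1}\sum_{s,u}(x_{su}^2+y_{su}^2)\le2\kappa$, Cauchy–Schwarz and Assumption 3.1 yield
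$$(v^1_\alpha-v^0_\alpha)^2\le2\kappa\int H_\alpha^2\,d\nu.\tag{6.4}$$

Each $\alpha'$ arises from at most $n^2$ indices $\alpha$. Therefore
$$\sum_{|\alpha|\ge2}H_\alpha^2\le n^2\int_0^1\sum_{\alpha'}(|\alpha'|+2)^2\gamma(\theta)^{2\alpha'}\,d\theta.$$
The weights $\gamma^{2\alpha'}$ sum to $\exp\sum_tD(\gamma_t)$. After normalization they describe independent geometric variables with means at most $\kappa$ and variances at most $\kappa^2$. So the inner sum is at most $Cn^2\exp\sum_tD(\gamma_t(\theta))$.

The function $D$ is convex, and in particular $nD(z)\le ND(x)+wD(y)$. It follows that $\sum_tD(\gamma_t(\theta))\le ND(x)+wD(y)$ for all $\theta$. Hence $\sum_{|\alpha|\ge2}H_\alpha^2\le Cn^4e^{\mathcal E(N,w)}$ on $\operatorname{supp}\nu$. Substituting into (6.4) and (6.3) proves (a). ∎

### Proof of Theorem 3.2(b)

For $j=(j_0,j_1)$ with even entries, put $\mu_j=\int x^{j_0}y^{j_1}d\nu$.

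**Claim 2.** For each $\varepsilon>0$ there is $c'=c'(\varepsilon,\nu,\kappa)>0$ such that some $j$ in (2.2) satisfies
$$|\mathcal A_j|\,\mu_j^2\ge c'n^{-2}e^{\mathcal E(N,w)-2\kappa\varepsilon n}.$$

*Proof.* Let $(x_0,y_0)$ attain $\mathcal E(N,w)$. Put $x_-=(|x_0|-\varepsilon)_+$ and $y_-=(|y_0|-\varepsilon)_+$. By compactness, the $\nu$-mass of an $\varepsilon$-ball centered in $\operatorname{supp}\nu$ is at least some $c''(\varepsilon,\nu)>0$. As $j_0$ and $j_1$ are even, $\mu_j\ge c''x_-^{j_0}y_-^{j_1}$, with the convention $0^0=1$.

On $[0,\bar\rho]$ we have $D\le\log\kappa$ and $D'\le2\kappa$. Summing over all $j$, of either parity,
$$\sum_j|\mathcal A_j|x_-^{2j_0}y_-^{2j_1}=e^{(N-2)D(x_-)+(w-2)D(y_-)}\ge\kappa^{-4}e^{\mathcal E(N,w)-2\kappa\varepsilon n}.$$
Normalize the summands to a probability law. Then $j_0$ and $j_1$ are independent sums of geometric variables, and $\mathbb E(j_0+j_1)\le\kappa n$. Each is even with probability at least $1/2$, because
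$$\mathbb E(-1)^{j_0}=\Big(\frac{1-x_-^2}{1+x_-^2}\Big)^{N-2}\ge0,$$
and likewise for $j_1$. The indices in (2.2) thus have total probability at least $1/4-1/8$. There are at most $Cn^2$ of them, so one has probability at least $cn^{-2}$. ∎

Fix this $j$, let $M=M^j$, and let $p\to\infty$. By Fact A.3, $\mathbb EM_{su}=|\mathcal A_j|x_{su}^{j_0}y_{su}^{j_1}$. Since $\Delta$ has zero diagonal, the quantity $a$ of Proposition 2.1 satisfies $\mathbb Ea/p\to|\mathcal A_j|\mu_j>0$.

The gradient of $a$ in $Z'_s$ is $2\sum_u\Delta_{su}^2\nabla_{Z'_s}M_{su}$. It is bounded in $L^2$ uniformly in $p$ and $s$, since $\sum_u\Delta_{su}^2\le\kappa^2$ and $M_{su}$ is a fixed polynomial in $(Z'_s,Z'_u)$. The Poincaré inequality gives $\operatorname{var}a=O(p)$. Hence $a/p\to|\mathcal A_j|\mu_j$ in probability.

Next, $\mathbb EM_{su}^2$ is a fixed polynomial in $(x_{su},y_{su})$ whose value at the origin is $|\mathcal A_j|$. The average of $x_{su}^2+y_{su}^2$ over all pairs tends to zero. Therefore
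$$\mathbb E\|M\|_F^2=p^2(|\mathcal A_j|+o(1)),\qquad\mathbb E\|M\circ\Delta\|_F^2=O(p).$$
Integrate (2.1) over the event $a\ge p|\mathcal A_j|\mu_j/2$, with $m=1$ and $i\le Cn^2$. This gives
$$\limsup_pP_{\rm MD}(\Xi^H)\le\pi_0+\frac{CLn^2}{|\mathcal A_j|\mu_j^2}.$$
Apply Claim 2 with $\varepsilon/(4\kappa)$ in place of $\varepsilon$, and absorb $n^4$ into $e^{\varepsilon n/2}$. ∎

### Proof of Theorem 4.1(a)

Put $q=\|\Delta\|_F^2$ and $\Theta=\Omega_0-\Omega_1=\Omega_0\Delta\Omega_1$. The quantity
$$\mathcal J=\langle\Theta,\Delta\rangle=\|\Omega_0^{1/2}\Delta\Omega_1^{1/2}\|_F^2$$
is twice the sum of the two KL divergences between the models. Thus
$$2\mathcal I\le\mathcal J,\qquad\kappa^{-2}q\le\mathcal J\le\kappa^2q,\qquad\|\Theta\|_F\le\kappa^2\sqrt q.$$
Since $\operatorname{rank}\Delta=\operatorname{rank}\Theta\le k\wedge p$, we have $\mathcal I\le C(k\wedge p)$. Consequently $k_*\ge c(1\vee\mathcal I)$.

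Let $K$ be the set of $(s,u)$ with $\Theta_{su}\ne0$ and $|\Delta_{su}|>\mathcal J/(4\kappa p)$. As $\sum_{s,u}|\Theta_{su}|\le2\kappa p$, the entries outside $K$ contribute at most $\mathcal J/2$ to $\langle\Theta,\Delta\rangle$. Cauchy–Schwarz and the definition of $K$ give
$$\sum_K\Delta_{su}^2\ge\frac q{4\kappa^8},\qquad|K|\le k\wedge\frac{16\kappa^2p^2q}{\mathcal J^2}\le Ck_*.\tag{6.5}$$

Set $z=p\sqrt L/k_*$ and $i=1\vee\lfloor2\log z\rfloor$. We may assume $m\ge CW$, since otherwise the bound is trivial. Then $i\le m$, because $W\ge c\log(1+z)$. Take $M=M_i$.

If $i\ge2$, (6.1) gives $\mathbb P(|S_{su}-\Delta_{su}|>\lambda_i)\le2e^{-i}$. At most $q/\lambda_i^2\le mq$ entries of $\Delta$ exceed $\lambda_i$ in modulus. Also, $M_{su}=0$ implies $\Delta_{su}^2\le8\lambda_i^2+2(S_{su}-\Delta_{su})^2$. Hence
$$\mathbb E\|M\|_F^2\le mq+3p^2e^{-i},\qquad\mathbb E\sum_K(1-M_{su})\Delta_{su}^2\le\frac{Ck_*i}m\mathbf 1\{i\ge2\}.$$
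Both bounds also hold for $i=1$.

By (6.5) and Markov's inequality, $a\ge q/(8\kappa^8)$ outside an event of probability at most $Ck_*i\mathbf 1\{i\ge2\}/(mq)$. Since $\|M\circ\Delta\|_F^2\le q$, (2.1) yields
$$P_{\rm MD}(\Xi^S)\le\pi_0+C\,\frac{k_*i\mathbf 1\{i\ge2\}+L+i}{mq}+C\,\frac{(L+i)p^2e^{-i}}{(mq)^2}.$$
The first numerator is at most $C\mathcal IW$. The second is at most $C(\mathcal IW)^2$, as the following two cases show.

- If $i=1$, then $z<e$, and the numerator is at most $Ck_*^2z^2\le Ck_*^2\log^2(1+z)$.
- If $i\ge2$, then $L+i\le Li$ and $p^2e^{-i}\le ek_*^2/L$. The numerator is at most $ek_*^2i\le Ck_*^2\log^2(1+z)$.

Finally, $q\ge c\mathcal I$ and $m\ge W$ give $P_{\rm MD}(\Xi^S)\le\pi_0+CW/m$. ∎

### Proof of Theorem 4.1(b)

Assume $\mathcal I\le2^{-25}(k\wedge p)$, and define
$$k_0=k_*\wedge p\sqrt L,\qquad m=1\vee\lfloor2^{-16}k_0\rfloor,\qquad d=\lceil8m/p\rceil,\qquad r^2=4\mathcal I/m.$$
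Then $k_0\ge k\wedge p$, so $m\ge2^{-17}k_0\ge256\,\mathcal I$. If $d\ge2$, then $d\le16m/p$ and $m\le2^{-16}k_*$. In either case,
$$4m\le k,\qquad d\le\lceil k/p\rceil,\qquad d\le p/8,\qquad rd\le1/8.$$

*The prior.* Build a graph $G$ by adding $m$ edges one at a time. Each edge is uniform among the non-adjacent pairs whose endpoints both have degree below $d$. At most $2m/d\le p/4$ vertices are saturated at any stage, so at least $p^2/8$ pairs are available.

For a loopless multigraph $H$ with adjacency matrix $A_H$ and degree matrix $D_H$, let
$$\Omega_H=I_p+\frac{r^2D_H-rA_H}{1-r^2}.$$
The absolute row sums of $\Omega_G-I_p$ are at most $1/7$, and at most $4m$ entries are nonzero. Since $f(1/\lambda)\ge(\lambda-1)^2/4$ on $[6/7,8/7]$,
$$\mathrm{KL}\big(\mathcal N(0,\Omega_G^{-1})\|\mathcal N(0,I_p)\big)\ge\|\Omega_G-I_p\|_F^2/8\ge mr^2/4=\mathcal I.$$
Thus $(I_p,\Omega_G)\in\mathcal P(k,\mathcal I)$.

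*The second moment.* Let $R$ be the likelihood ratio of the mixture over $G$ against the null $\Sigma_0=\Sigma_1=I_p$. It involves only the last $w$ observations. Put
$$\mathcal Z_H=\big[(1-r^2)^{|E(H)|}\det\Omega_H\big]^{-1/2}.$$
Let $G'$ be an independent copy of $G$, and let $H=G+G'$ be their union as a multigraph. Then $\Omega_H=\Omega_G+\Omega_{G'}-I_p\succ0$, and Gaussian integration gives
$$\mathbb E_0R^2=\mathbb E\Big(\frac{\mathcal Z_H}{\mathcal Z_G\mathcal Z_{G'}}\Big)^w.$$

We use the Ihara–Bass formula [Bas92]; its role in graphical models goes back to [WF09]. If $B_H$ is the non-backtracking matrix on the directed edges of a loopless multigraph $H$, the formula states that
$$\det(I-rB_H)=(1-r^2)^{|E(H)|-p}\det\big(I_p-rA_H+r^2(D_H-I_p)\big).$$
The right side equals $\mathcal Z_H^{-2}$. For multigraphs of degree at most $2d$, it follows that
$$\log\mathcal Z_H=\sum_{j\ge1}\frac{r^j\operatorname{tr}B_H^j}{2j}\ge0.$$
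In particular $\mathcal Z_G,\mathcal Z_{G'}\ge1$.

Let $c_l$ be the number of simple cycles of length $l\ge2$ in $H$, counting a double edge as a cycle of length two. Every closed non-backtracking walk contains a simple cycle as a segment. Choosing its position, the rooted and directed cycle, and the remaining steps gives
$$\operatorname{tr}B_H^j\le j\sum_{l\le j}2l\,c_l\,(2d)^{j-l}.$$
Since $2dr\le1/4$, we obtain $\log\mathcal Z_H\le\frac43Y$, where $Y=\sum_ll\,r^lc_l$. Hence $\mathbb E_0R^2\le\mathbb Ee^{4wY/3}$.

Now expose the $2m$ edges of $G$ and $G'$ in order. At any stage, two given vertices are joined by at most $2(2d)^{l-2}$ simple paths of length $l-1$. There are at most $2m(2d)^{l-2}$ such paths in all. The increase $y_{su}$ of $Y$ caused by adding the edge $su$ therefore satisfies
$$y_{su}\le2r^2\sum_{l\ge2}l\,4^{2-l}\le7r^2,\qquad\sum_{s<u}y_{su}\le7mr^2.$$
Each pair is chosen with conditional probability at most $8/p^2$. By convexity, the conditional mean of $e^{4wy_{su}/3}$ is at most $1+8mp^{-2}(e^{10wr^2}-1)$. Combining this with the deterministic bound $Y\le14mr^2$ gives
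$$\log\mathbb E_0R^2\le\frac{16m^2}{p^2}\big(e^{40w\mathcal I/m}-1\big)\ \wedge\ 80w\mathcal I.$$

The right side is at most $L/2$ whenever
$$w\mathcal I\le\frac L{160}\ \vee\ \frac m{40}\log\Big(1+\frac{p^2L}{32m^2}\Big).$$
Since $2^{-17}k_0\le m\le k_0$, the last term is at least $ck_0\log(1+p\sqrt L/k_0)\ge ck_*\log(1+p\sqrt L/k_*)$. So the condition holds for $w\le cW$. By Cauchy–Schwarz, a level-$\pi_0$ test then has average power at most
$$(\pi_0\,\mathbb E_0R^2)^{1/2}\le\pi_0^{1/4}\le1/2.\qquad∎$$

## Appendix A: Auxiliary probabilistic results

**Fact A.1** (see [BLM13, Example 2.12]). For real $\lambda_i$, independent standard Gaussians $g_i$ and $\ell>0$,
$$\mathbb P\Big(\sum_i\lambda_i(g_i^2-1)>2\|\lambda\|_2\sqrt\ell+2\|\lambda\|_\infty\ell\Big)\le e^{-\ell}.$$

**Fact A.2** (Schur). If $A\succeq0$ has constant diagonal $a$ and $b_0I\preceq B\preceq b_1I$, then $ab_0I\preceq A\circ B\preceq ab_1I$.

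**Fact A.3** (Mehler). If $g,g'$ are jointly standard Gaussian with correlation $\rho$, then $\mathbb E[h_j(g')\mid g]=\rho^jh_j(g)$. Hence $\mathbb Eh_i(g)h_j(g')=\rho^j\mathbf 1\{i=j\}$.

**Fact A.4.** Let $F$ be a polynomial in a standard Gaussian vector, with variance $\sigma^2>0$. Then $\sigma^2\le\mathbb E|\nabla F|^2$. By [Cha09, Theorem 2.2], also
$$d_{\rm TV}\big(F,\mathcal N(\mathbb EF,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}\big(\mathbb E|\nabla F|^4\big)^{1/4}\big(\mathbb E\|\nabla^2F\|^4\big)^{1/4}.$$

The next lemma is the Gaussian form of the comparison between noise and erasures in [Sam16, PW17]. Write $\mathsf H(\cdot)$ for the divergence of a random vector from the standard Gaussian law of the same dimension.

**Lemma A.1.** Let $Z_s=\tau U_s+\sqrt{1-\tau^2}\,\epsilon_s$ for $s\le p$, where the $\epsilon_s\sim\phi$ are independent of each other and of $U$. Let $V$ contain each index independently with probability $\tau^2$. Then
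$$\mathsf H(Z_1,\dots,Z_p)\le\mathbb E_V\,\mathsf H\big((U_s)_{s\in V}\big).$$

*Proof.* For $p=1$ this is the decay of entropy along the Ornstein–Uhlenbeck semigroup [BGL14, Theorem 5.2.1]. Let $O$ be any random vector such that $\epsilon_s$ is independent of $(O,U_s)$. Applying the case $p=1$ conditionally on $O$, the chain rule gives
$$\mathsf H(O,Z_s)\le(1-\tau^2)\mathsf H(O)+\tau^2\mathsf H(O,U_s).$$
Use this for $s=1,\dots,p$ in turn. ∎

The last lemma is a form of the classical limit theorem for symmetric statistics [DM83].

**Lemma A.2.** Fix $n$ and $J$. Let $g_p$ be polynomials of degree at most $J$, symmetric in $Z_1,\dots,Z_p$ and bounded in $L^2(Q)$. Along a subsequence, $\|g_p-g(\xi)\|_{L^2(Q)}\to0$ for a fixed polynomial $g$ in $(\xi_\alpha)_{|\alpha|\le J}$.

*Proof.* For a multiset $\mathbf a=\{\alpha_1,\dots,\alpha_l\}$ of nonzero multi-indices, put
$$U_{\mathbf a}=p^{-l/2}\sum_{s_1,\dots,s_l\text{ distinct}}\ \prod_ih_{\alpha_i}(Z_{s_i}),\qquad U_\emptyset=1.$$
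For $p\ge J$, the finitely many $U_{\mathbf a}$ with $\sum_i|\alpha_i|\le J$ form an orthogonal basis of the symmetric polynomials of degree at most $J$. Their norms have positive finite limits. So the coefficients of $g_p$ are bounded, and they converge along a subsequence.

Each $U_{\mathbf a}$ is bounded in every $L^q(Q)$, $q<\infty$, by hypercontractivity. The product $h_\beta h_{\alpha_i}$ equals $\mathbf 1\{\beta=\alpha_i\}$ plus a combination of nonconstant Hermite polynomials. Therefore
$$\xi_\beta U_{\mathbf a}=U_{\mathbf a\cup\{\beta\}}+\sum_{i:\,\alpha_i=\beta}U_{\mathbf a\setminus\{\alpha_i\}}+O_{L^q}(p^{-1/2}).$$
By induction on $l$, each $U_{\mathbf a}$ differs from a fixed polynomial in $\xi_{\alpha_1},\dots,\xi_{\alpha_l}$ by $o(1)$ in every $L^q(Q)$. ∎
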